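# Multi-agent Liquid Democracy without a penalty: A Sharp Factor of Two under Convex Strategy Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bersetche proved that the delegation game of multi-agent liquid democracy has a Nash equilibrium, for arbitrary compact convex strategy sets, once long delegation chains are penalized. We determine how much of this guarantee survives without the penalty, when preferences are nonnegative and lost votes are worth zero. For every $c<2$ we construct a game in which, at every profile, some agent can improve her utility by more than a factor $c$. The game is played on a social network in which some agents have fixed weightings. The threshold $2$ is optimal. If every agent can vote and the network has no directed cycle shorter than $g$, the optimal threshold is $g/(g-1)$, and for $g\ge 36$ the example needs no fixed splits. With unrestricted delegation the threshold lies between $8/7$ and $3/2$. We also show that no penalty discarding at most a fraction $\beta<1/2$ of the weight flowing from one agent to another guarantees exact equilibria for all compact convex strategy sets. For every $\beta>1/2$, a penalty tailored to the strategy sets does.

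## 1. Introduction

In liquid democracy (LD) a voter may hand her vote to a proxy, who may hand it on. When voters care about who finally casts their votes, delegation becomes a game, and this game can lack equilibria even with three agents [5].

Bersetche [1] lets each agent split her vote among several proxies and herself. The natural voting measure $V$ for this model extends classic LD, treats delegating as copying, and respects self-selection. Its game can still lack equilibria [1, Lemma 4.1]. The remedy in [1] is a measure $V^\varepsilon$ that destroys a fraction $\varepsilon$ of the weight at each step. Under $V^\varepsilon$ an equilibrium exists, even if each agent is confined to an arbitrary nonempty compact convex set of weightings [1, Theorem 4.1 and Section 4.3].

Since $V^\varepsilon\to V$, stability may seem to cost arbitrarily little. The convergence is only pointwise, however, and this leaves two questions. How close to equilibrium can the agents come under $V$ itself? Could a better penalty guarantee equilibria while staying uniformly close to $V$?

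### Contribution

We answer both questions for compact convex strategy sets. We assume that losing her vote is a worst outcome for each agent, and we give it utility zero. A *$c$-equilibrium* is a profile at which no agent can improve her utility by more than a factor $c$.

Our main result is a lower bound: **for every $c<2$, some game has no $c$-equilibrium under $V$.** In the example, each agent either chooses freely among her neighbors in a network or has a fixed weighting. A matching upper bound holds for every $c>2$. If every agent can vote and there is no directed cycle shorter than $g$, both bounds become $g/(g-1)$. For $g\ge36$ the lower bound holds with freely choosing agents only.

Some restriction on delegation is necessary to reach the factor two. When all weightings are allowed, we place the threshold between $8/7$ and $3/2$, without determining it.

The lower bound also applies to other voting measures, with no continuity or other regularity assumption. A measure that discards at most a fixed fraction $\beta<1/2$ of each flow of weight cannot guarantee equilibria. The threshold $1/2$ is sharp for measures that may depend on the strategy sets. Theorem 4.5 collects these results.

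### Related work

Delegation games with a single proxy are studied in [2, 5], and with uncertain turnout in [4]. Damping along chains goes back to viscous democracy [3]. In [9, 12] a weighting is read as a mixed strategy, so exact equilibria exist by Nash's theorem, but the resulting measure differs from $V$. Multiplicative approximate equilibria were used in that model by Noel, Suzuki and Vetta [9]. Their factor two comes from a trade-off with welfare rather than from an obstacle to existence.

Our game is a recursive game of perfect information played in stationary strategies. Such games can lack stationary equilibria; see [8] and its references. The cyclic three-player pattern of Section 4.3 is familiar from [5, 6], and there we contribute only the numerical bound. We know of no earlier sharp lower bound on the approximation factor.

The upper bounds use trembles in the spirit of Selten [11], and the convexity of best replies observed in [1]. Lower bounds on stopping probabilities are used in a related fixed point argument in [13, Section 4.2]. The estimate in Lemma 3.4 is of a type standard for perturbed Markov chains [7].

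### Organization of the paper

Section 2 describes the game and the idea of the example. Section 3 develops the tools for both bounds. Section 4 proves the bounds and applies them to other measures. Two longer proofs are deferred to the Appendix.

## 2. Preliminaries and main ideas

### 2.1. Preliminaries

Let $N=\{1,\dots,n\}$, and let $X$ be the simplex of weightings, with vertices $\delta_1,\dots,\delta_n$. In a profile $x=(x_1,\dots,x_n)$, agent $i$ gives the fraction $x_{ij}$ to $j$ and keeps $x_{ii}$.

We follow a vote as a particle. At agent $j$ it draws $l$ with probability $x_{jl}$. If $l=j$ it is *consumed* by $j$, and otherwise it moves to $l$. Let $V_{ij}(x)$ be the probability that a particle started at $i$ is consumed by $j$. This is $V_j(P,\boldsymbol\delta_i)$ in the notation of [1]; see [1, Section 3.6]. The measure $V^\varepsilon$ is obtained by destroying the particle with probability $\varepsilon$ before each draw.

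A *delegation cycle* of $x$ is a nonempty set $C$ with $x_{ii}=x_{ij}=0$ for all $i\in C$ and $j\notin C$. If there is none, every particle is consumed almost surely.

A *game* consists of nonempty compact convex sets $X_i\subseteq X$ and preferences $w_{ij}\ge0$. We write
$$U_i(x)=\sum_{j\in N}w_{ij}V_{ij}(x),\qquad U_i^*(x)=\sup_{z\in X_i}U_i(z,x_{-i}).$$
In our examples, unspecified preferences are zero.

**Definition 2.1.** For $c\ge1$, a profile $x\in\prod_iX_i$ is a *$c$-equilibrium* if $U_i^*(x)\le c\,U_i(x)$ for all $i$.

Let $\mathcal N_i=\{j: z_j>0\text{ for some }z\in X_i\}$. The *network* has an arc $i\to j$ for each $j\in\mathcal N_i\setminus\{i\}$. We say that agent $i$

- *can vote* if $i\in\mathcal N_i$;
- is *free* if $X_i$ contains all weightings supported on $\mathcal N_i$;
- is *passive* if $X_i$ is a single point.

For $g\ge2$, let $\mathcal C_g$ be the class of games in which every agent can vote and every directed cycle of the network has length at least $g$. A game is *unrestricted* if $X_i=X$ for all $i$.

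### 2.2. Motivation

The measure $V^\varepsilon$ is not uniformly close to $V$. For $x_1=\delta_2$, $x_2=(1-\sigma)\delta_1+\sigma\delta_3$ and $x_3=\delta_3$, we have $V_{13}=1$ for every $\sigma>0$, while $V^\varepsilon_{13}\le\sigma/\varepsilon$. Nearly closed cycles like this one also drive our lower bound.

Place $g$ agents on a cycle and give each a private exit. Suppose each wants her vote to leave through somebody else's exit. The vote has to leave somewhere, so some agent sends at least $1/g$ of her vote through her own exit. If another exit is open, she gains a factor $g/(g-1)$ by closing hers.

This does not yet give a counterexample, because all agents but one can close their exits. We therefore need an exit that is very attractive while unused and almost worthless once used. Preferences are fixed, so the change must come from the reactions of other agents. Those agents are only approximately rational, and for $c$ near $2$ they may put almost half their weight on the wrong choice. We overcome this by placing many of them in series.

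## 3. Formal framework

### 3.1. Excursions

Fix $i$ and $x_{-i}$. Start a particle at $i$, and let its first draw have law $z$. Let $B_i(z)$ be the probability that it never comes back to $i$. Let $A_i(z)$ be the expected reward, according to $w_i$, collected before it comes back. Both are linear in $z$, with $A_i(\delta_i)=w_{ii}$ and $B_i(\delta_i)=1$. Summing over successive returns gives
$$U_i(z,x_{-i})=\frac{A_i(z)}{B_i(z)},\qquad\text{where }0/0=0.\tag{3.1}$$

Put $h_i(j)=\sum_l w_{il}V_{jl}(x)$. Then $h_i(i)=U_i(x)$ and
$$h_i(j)=x_{jj}w_{ij}+\sum_{l\ne j}x_{jl}h_i(l).\tag{3.2}$$

**Lemma 3.1.** *At every profile of a game:*

*(i) $V_{jl}\le V_{ll}$ for all $j,l$;*

*(ii) $h_i(j)\le U_i^*$ whenever $\delta_j\in X_i$;*

*(iii) $U_i\le V_{ii}w_{ii}+(1-V_{ii})U_i^*$ whenever $i$ is free.*

*Proof.* A particle must visit $l$ before being consumed there, which gives (i).

By (3.1), $A_i(\delta_j)\le B_i(\delta_j)U_i^*$ whenever $\delta_j\in X_i$. Part (ii) is trivial for $j=i$. For $j\neq i$ it follows from $h_i(j)=A_i(\delta_j)+(1-B_i(\delta_j))U_i$.

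Part (iii) is trivial if $B_i(x_i)=0$. Otherwise $V_{ii}=x_{ii}/B_i(x_i)$, and we divide the inequality $A_i(x_i)\le x_{ii}w_{ii}+(B_i(x_i)-x_{ii})U_i^*$ by $B_i(x_i)$. ∎

### 3.2. Regulators

In this subsection we fix $g\ge2$ and $\rho\in(1-1/g,1)$. The next definition describes the exit sought in Section 2.2.

**Definition 3.1.** A *$(\xi,\zeta)$-regulator* attached to an agent $a$ is a set $R$ of further agents, with strategy sets and preferences, containing an *entry* $s$ and a *target* $t$. Its members can all vote, and the network on $R$ is acyclic. The only arc entering $R$ is $a\to s$, all arcs leaving $R$ end at $a$, and all cycles meeting $R$ have length at least $g$.

Moreover, whatever the rest of the game, every profile with $U_v\ge\rho U_v^*$ for all $v\in R$ must satisfy:

- **(R1)** $V_{at}\le\zeta$.
- **(R2)** If $x_{as}=0$, a particle started at $s$ is consumed by $t$ before visiting $a$ with probability at least $\xi$.
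- **(R3)** A particle started at $s$ is consumed before visiting $a$ with positive probability.

Thus an unused regulator promises the target with probability at least $\xi$, but a used one delivers at most $\zeta$.

**Lemma 3.2.** *For every $k\ge1$ there is a $(\rho^k/2,\,2^{-k})$-regulator with $2k+g+2$ agents, each of them free or passive.*

*Proof.* We use a chain of $k$ agents. Each forwards more than half of her weight when the entry is unused, and at most half when it is used appreciably.

Put $\theta=2\rho-1\in(0,1)$ and $\eta=2^{-k}\theta^{k+g+1}$. Writing $e_{k+1}=t$ and $f_0=a$, the arcs are
$$a\to s\to e_1\to\dots\to e_k\to t,\qquad f_{k+g}\to\dots\to f_1\to a,\qquad e_j\to f_{j+g}\quad(1\le j\le k).$$
The agents are as follows.

- The entry $s$ is passive. She keeps $1/2$ and gives $1/2$ to $e_1$.
- Each $f_j$ with $j\geq1$ is passive. She keeps $1-\theta$ and gives $\theta$ to $f_{j-1}$.
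- The target $t$ keeps everything.
- Each $e_j$ with $j\le k$ is free and can vote. She values $s$ at $1$ and $t$ at $\eta$.

The structural requirements and (R3) are immediate.

The agents $e_1,\dots,e_k$ share the value function $h(v)=V_{vs}+\eta V_{vt}$. Put $H=h(a)$ and $p_j=x_{e_je_{j+1}}$. Then $h(t)=\eta$ and $h(f_j)=\theta^jH$. By Lemma 3.1(ii) and (3.2),
$$\rho\max\{h(e_{j+1}),\theta^{j+g}H\}\le h(e_j)\le p_jh(e_{j+1})+(1-p_j)\theta^{j+g}H.\tag{3.3}$$
Each visit to $s$ leads to consumption at $s$ with probability $1/2$, and to a direct run to $t$ with probability $p_1\cdots p_k/2$. There is no other way from $a$ to $t$, so
$$V_{at}=p_1\cdots p_k\,V_{as}.\tag{3.4}$$

We prove (R1). If $H\le2^{-k}$, then $V_{at}\le V_{as}\le H\le 2^{-k}$. If $H>2^{-k}$, then $h(e_{k+1})\le\theta^{k+1+g}H$, and backward induction in (3.3) gives $h(e_j)\le\theta^{j+g}H$ for all $j$. Dividing (3.3) by $\theta^{j+g}H$ yields $\rho\le p_j\theta+1-p_j$. Hence
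$$p_j\le\frac{1-\rho}{1-\theta}=\frac12,$$
and (3.4) gives $V_{at}\le2^{-k}$.

We prove (R2). If $x_{as}=0$, then $H=0$, and (3.3) reads $\rho h(e_{j+1})\le h(e_j)\le p_jh(e_{j+1})$. Since $h(t)>0$, backward induction gives $h(e_j)>0$ and $p_j\ge\rho$. The direct run from $s$ to $t$ therefore has probability at least $\rho^k/2$. ∎

For large $g$ the passive agents can be avoided. The proof is in the Appendix.

**Lemma 3.3.** *If $g\ge36$, then for every $k\ge1$ there is a $((3/4)^k,\,2^{1-k})$-regulator whose agents are all free.*

In both lemmas $\xi/\zeta\to\infty$ as $k\to\infty$. In Lemma 3.2 this is because $\rho>1/2$.

### 3.3. Trembling profiles

For the upper bounds, fix weightings $u_i\in X_i$ satisfying the following condition.

**(A)** For every arc $i\to j$ of the network, there is a path from $j$ that avoids $i$, uses only arcs $l\to l'$ with $u_{ll'}>0$, and ends at an agent $l$ with $u_{ll}>0$. The path may have length zero.

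A *trembling profile* is a profile with decompositions
$$x_i=(1-\mu_i)z_i+\mu_iu_i,\qquad z_i\in X_i,\quad 0<\mu_i\le1.$$
At each visit to $i$, the particle *trembles* with probability $\mu_i$ and then draws from $u_i$. Otherwise it draws from $z_i$.

By (A), such a profile has no delegation cycle, and $B_i>0$ on $X_i$. In particular, $A_i$, $B_i$ and $U_i^*$ vary continuously over trembling profiles. Define
$$y_i=\frac{\mu_iB_i(u_i)}{B_i(x_i)}.$$
This is the probability that a particle started at $i$ trembles on its last visit to $i$. By (3.1),
$$U_i(x)=(1-y_i)\,U_i(z_i,x_{-i})+y_i\,U_i(u_i,x_{-i}).\tag{3.5}$$

The next lemma says that one tremble is enough to leave a nearly closed cycle.

**Lemma 3.4.** *Consider a sequence of trembling profiles along which all $z_i$ and $\mu_i$ converge. Let $C$ be a minimal delegation cycle of the limit profile, and let $I=\{i\in C:\mu_i\to0\}$. Then $\limsup\sum_{i\in I}y_i\le1$.*

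*Proof.* Start the particle at a fixed member of $C$. For $i\in I$, let $E_i$ be the event that it visits $i$ and trembles on its last visit there. By minimality, the limit chain is irreducible on $C$. Hence the probability of visiting $i$ tends to one, and $\Pr(E_i)=y_i-o(1)$.

Take distinct $i,j\in I$. By irreducibility, the probability of reaching $j$ from $i$ before returning to $i$ is eventually at least some constant $\alpha>0$. Let $\nu$ be the probability that a particle started at $j$ never visits $i$. Then $B_i(x_i)\ge\alpha\nu$.

The expected number of visits to $i$ is at most $1/B_i(x_i)$. So the probability that $E_i$ occurs and $j$ is visited after the last visit to $i$ is at most
$$\frac{\mu_i\nu}{B_i(x_i)}\le\frac{\mu_i}{\alpha}\to0.$$
The same holds with $i$ and $j$ exchanged, so $\Pr(E_i\cap E_j)\to0$. It follows that $\sum_{i\in I}\Pr(E_i)\le1+o(1)$. ∎

We now let each agent aim at a prescribed value of $y_i$.

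**Lemma 3.5.** *Assume (A). Let $\beta_i:[0,\infty)\to[\beta_0,1)$ be continuous, where $\beta_0>0$. Then at least one of the following holds.*

*(a) There is a trembling profile in which every $z_i$ is a best reply to $x_{-i}$ and $y_i=\beta_i(U_i^*)$.*

*(b) There is a sequence of trembling profiles in which every $z_i$ is a best reply and $y_i\ge\beta_i(U_i^*)$, such that all $z_i,\mu_i$ converge and the limit profile has a delegation cycle.*

*Proof.* Fix $\tau\in(0,1)$ and consider points $(z_i,\mu_i)_i\in\prod_i(X_i\times[\tau,1])$. The best replies of $i$ form the nonempty compact convex set $\{z\in X_i:A_i(z)=U_i^*B_i(z)\}$. With $\beta_i$ evaluated at $U_i^*$, put
$$\hat\mu_i=\frac{\beta_iB_i(z_i)}{\beta_iB_i(z_i)+(1-\beta_i)B_i(u_i)}.$$
The quantity $y_i$ increases with $\mu_i$ and equals $\beta_i$ at $\mu_i=\hat\mu_i$.

Assign to agent $i$ her set of best replies together with the rate $\max\{\tau,\hat\mu_i\}$. By continuity this correspondence has a closed graph, so Kakutani's theorem gives a fixed point. There $y_i\ge\beta_i$, with equality if $\mu_i>\tau$.

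Let $\tau\to0$ along a sequence on which the fixed points converge. If the limit has a delegation cycle, we have (b). Otherwise each agent has a simple path to consumption with positive limiting probability. Then $B_i(x_i)$ stays bounded away from zero, and so does $\mu_i\ge\beta_0B_i(x_i)$. Thus $\mu_i>\tau$ for all $i$ when $\tau$ is small, which gives (a). ∎

## 4. Equilibrium Analysis

### 4.1. The lower bound

We attach a regulator to each agent of a cycle.

**Theorem 4.1.** *For every $g\ge2$ and $1\le c<g/(g-1)$, some game in $\mathcal C_g$ has no $c$-equilibrium. Each of its agents is free or passive. If $g\ge36$, all agents can be taken free.*

*Proof.* We show that every regulator must be used, and that some agent on the cycle then gains too much by abandoning hers.

We may assume $c>1$. Put $\rho=1/c$. By Lemma 3.2 or Lemma 3.3, choose a $(\xi,\zeta)$-regulator with
$$1-\frac1g+\frac{2\zeta}{\xi}<\rho.\tag{4.1}$$
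Take agents $a_1,\dots,a_g$, with indices modulo $g$. Attach to $a_i$ a copy $R_i$ of the regulator, with entry $s_i$ and target $t_i$, and put $Q_i=R_i\cup\{a_i\}$. Agent $a_i$ is free, with $\mathcal N_{a_i}=\{a_i,a_{i+1},s_i\}$. Her preferences are
$$w_{a_iv}=\begin{cases}2/\xi& v=t_i,\\ 0& v\in Q_i\setminus\{t_i\},\\ 1& v\notin Q_i.\end{cases}$$
This game belongs to $\mathcal C_g$. Suppose $x$ is a $c$-equilibrium.

If $x_{a_is_i}=0$, then $U_{a_i}\le1$. By (R2) and (3.1), deviating to $\delta_{s_i}$ gives at least $2>c$. Hence $x_{a_is_i}>0$ for every $i$.

By (R3), a particle at $a_i$ is now consumed inside $Q_i$ with positive probability before leaving it. Since the regulators are acyclic, every particle is consumed almost surely. This remains true if a single agent $a_i$ deviates to $\delta_{a_{i+1}}$. After that deviation her own particle is never consumed in $Q_i$, so
$$U^*_{a_i}\ge1\quad\text{for every }i.\tag{4.2}$$

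Let $\pi_i=\sum_{v\in Q_i}V_{a_iv}(x)$. A particle started at $a_1$ must visit $a_i$ in order to be consumed in $Q_i$. Therefore $\sum_i\pi_i\ge1$, and some $i$ has $\pi_i\ge1/g$. For this $i$, (R1), (4.1) and (4.2) give
$$U_{a_i}=1-\pi_i+\frac2\xi V_{a_it_i}\le1-\frac1g+\frac{2\zeta}\xi<\rho\le\rho\,U^*_{a_i}.$$
This is a contradiction. ∎

*Remark 1.* For $g=2$ the game has $4k+10$ agents, and (4.1) reads $4(2\rho)^{-k}<\rho-1/2$. Thus $n$ agents suffice to rule out a factor $2-O(\log n/n)$.

### 4.2. The matching upper bound

The second inequality in the next theorem will be used in Section 4.4.

**Theorem 4.2.** *Fix the strategy sets, and let $\beta\in(1/2,1)$. If the strategy sets are those of a game in $\mathcal C_g$, any $\beta\in(1/g,1)$ is allowed. There is a set $\mathcal E$ of profiles, independent of the preferences, with the following property. For all nonnegative preferences, some $x\in\mathcal E$ satisfies, for every $i$,*
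$$U_i(x)\ge(1-\beta)U_i^*(x),\qquad U_i(x)\ge U_i(z,x_{-i})\ \text{ whenever }(z,x_{-i})\in\mathcal E.\tag{4.3}$$

*Proof.* Suppose first that (A) holds for some weightings $u_i$. In $\mathcal C_g$ we ensure this by choosing $u_{ii}>0$ for all $i$. Let $\mathcal E$ consist of the profiles that have a trembling decomposition with $y_i=\beta$ for all $i$.

Apply Lemma 3.5 with $\beta_i\equiv\beta$. In case (a), both inequalities follow from (3.5). In case (b), take $C$ and $I$ as in Lemma 3.4, so that $\beta|I|\le1$. Each $l\in C\setminus I$ has a positive limiting rate $\mu_l$, so $u_l$ is supported on $C\setminus\{l\}$.

In $\mathcal C_g$ this forces $I=C$. Since $C$ contains a directed cycle, $|I|\ge g$, which contradicts $\beta>1/g$.

In general, take any $i\in C$ and an arc $i\to j$ with $j\in C$. The path from $j$ given by (A) must meet $I$. Otherwise it would stay in $C\setminus I$, where $u_{ll}=0$. Hence $I\setminus\{i\}\ne\emptyset$ for every $i\in C$. So $|I|\ge2$, which contradicts $\beta>1/2$.

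The Appendix reduces arbitrary strategy sets to ones satisfying (A). ∎

### 4.3. Unrestricted delegation

When every agent can reach every other directly, we can avoid the worst cycles of length two.

**Theorem 4.3.** *Every unrestricted game has a $c$-equilibrium for each $c>3/2$. Some unrestricted game with three agents has no $8/7$-equilibrium.*

*Proof.* For the first claim, fix $\beta\in(1/3,1/2)$. We construct a $1/(1-\beta)$-equilibrium. If all $w_{ii}=0$, the profile in which everyone plays $\delta_1$ is an exact equilibrium, so assume otherwise.

Say that $i$ *favors* $j$ if $w_{ij}>2w_{ii}$. Among the agents with $w_{ii}>0$, choose a maximal set $S$ in which no two favor each other. Apply Lemma 3.5 to the unrestricted game on $S$, with $u_i=\delta_i$ and
$$\beta_i(v)=\begin{cases}2\beta& v\le2w_{ii},\\ \beta v/(v-w_{ii})& v>2w_{ii}.\end{cases}$$

In case (b), Lemma 3.4 applies with $I=C$. Since $\beta_i\ge\beta>1/3$, we have $C=\{i,j\}$, and we may assume that $i$ does not favor $j$. Far along the sequence $z_{ij}>0$, so $\delta_j$ is a best reply of $i$. If $i$ plays it, then $h_i(j)=U_i^*\ge h_i(l)$ for all $l$. As $x_{jj}>0$, equation (3.2) gives $U_i^*\le w_{ij}\le2w_{ii}$. Hence $y_i+y_j\ge3\beta>1$, which contradicts Lemma 3.4.

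So case (a) holds. For $i\in S$ we obtain $V_{ii}\ge y_i\ge\beta$ and, by (3.5),
$$U_i=U_i^*-\beta_i(U_i^*)\,(U_i^*-w_{ii})\ge(1-\beta)U_i^*.$$

Let each $i\notin S$ delegate everything to a member $j\in S$ maximizing $h_i(j)$. Delegating to such an outsider either copies a delegation into $S$ or returns the particle to its sender. So $U^*$ is unchanged on $S$, and $U_i^*=\max\{U_i,w_{ii}\}$ for $i\notin S$. If an outsider $i$ has $w_{ii}>0$, maximality gives a member $j\in S$ whom she favors. Then
$$U_i\ge V_{jj}w_{ij}\ge2\beta w_{ii}\ge(1-\beta)w_{ii}.$$
This proves the first claim.

For the second claim, take $w_{ii}=1$, $w_{i,i+1}=4$ and $w_{i,i-1}=0$, with indices modulo $3$. Suppose $x$ is an $8/7$-equilibrium, and put $\pi_i=V_{ii}$. Every $U_i$ is at least $7/8$, so there is no delegation cycle. By Lemma 3.1(i), $\pi_1+\pi_2+\pi_3\ge1$. We claim that
$$\pi_i\Big(1-\frac1{U_i^*}\Big)\le\frac18,\qquad 4\pi_{i+1}\le U_i^*(\pi_{i+1}+\pi_{i-1}).\tag{4.4}$$
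The first inequality follows from Lemma 3.1(iii).

For the second, pay $w_{ij}-U_i^*$ on consumption by $j\ne i$, and zero on consumption by $i$. An excursion from $i$ through $j\ne i$ has expected payment $A_i(\delta_j)-U_i^*B_i(\delta_j)\le0$. Cutting a trajectory from $i+1$ at its visits to $i$ therefore gives
$$(4-U_i^*)\pi_{i+1}-U_i^*V_{i+1,i-1}\le0.$$
Lemma 3.1(i) completes the proof of (4.4).

By symmetry, let $\pi_1$ be the largest of the three. We apply (4.4) repeatedly.

1. We have $U_3^*\ge2$, so $\pi_3\le1/4$ and $\pi_1\ge3/8$.
2. Hence $U_1^*\le3/2$, so $\pi_2\le\frac35\pi_3\le3/20$ and $\pi_1\ge3/5$.
3. Hence $U_3^*\ge16/5$, so $\pi_3\le2/11$.

Therefore $U_2\le\pi_2+4\pi_3\le\frac{23}{5}\cdot\frac2{11}<\frac78$, a contradiction. ∎

### 4.4. Other voting measures

Let $V'$ be any voting measure, where $V'_{ij}(x)$ is the part of $i$'s vote assigned to $j\in N$. Unassigned weight is lost and worth zero. We say that $V'$ *discards at most $\beta$* if
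$$(1-\beta)V_{ij}(x)\le V'_{ij}(x)\le V_{ij}(x)$$
for all $i,j\in N$ and all profiles $x$ of the game.

**Theorem 4.4.**

*(i) Let $0<\lambda\le\Lambda<2\lambda$. There is a game that has no Nash equilibrium under any measure with $\lambda V_{ij}\le V'_{ij}\le\Lambda V_{ij}$ for all $i,j$ and all profiles. In particular, discarding at most $\beta<1/2$ cannot guarantee equilibria.*

*(ii) Let $\beta\in(1/2,1)$. For any strategy sets there is a measure that discards at most $\beta$ and has a Nash equilibrium for all nonnegative preferences.*

*(iii) Within $\mathcal C_g$, the statements about discarding hold with $1/g$ in place of $1/2$.*

*Proof.* Let $U_i'$ denote utility under $V'$. At a Nash equilibrium $x$ for $V'$, every $z\in X_i$ satisfies
$$\lambda U_i(z,x_{-i})\le U_i'(z,x_{-i})\le U_i'(x)\le\Lambda U_i(x).$$
So $x$ is a $\Lambda/\lambda$-equilibrium for $V$, and the negative statements follow from Theorem 4.1.

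For the positive statements, take $\mathcal E$ from Theorem 4.2. Define $V'=V$ on $\mathcal E$ and $V'=(1-\beta)V$ elsewhere. The first inequality in (4.3) rules out profitable deviations that leave $\mathcal E$, and the second rules out those that stay in it. ∎

The measure in (ii) shows that the threshold is sharp. It need not reproduce classic LD, and we do not propose it for practical use.

*Remark 2.* Part (i) needs the bounds on $V'$ only at profiles with all $x_{ii}\in\{0,1\}$. To see this, modify the game built from Lemma 3.2. Forbid the agents $a_i$ and $e_1,\dots,e_k$ to keep weight. Let each $s$ and $f_j$ pass her retained fraction to a new agent, who keeps everything and is valued in her place. The proofs of Lemma 3.2 and Theorem 4.1 go through, because they never use a deviation to voting directly.

These are the profiles on which the generalization property (P1) of [1] prescribes the measure. So (P1) alone, imposed on each agent's vote, is incompatible with equilibria for all compact convex strategy sets.

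*Remark 3.* If negative preferences are allowed, no finite ratio $\Lambda/\lambda$ guarantees equilibria. Take free agents $a_1,a_2,a_3$ with $\mathcal N_{a_i}=\{r_i,d_i\}$. The passive agent $r_i$ returns everything to $a_i$, while the passive agent $d_i$ keeps half and gives half to $a_{i+1}$. Let $a_i$ value $d_i$ at $1$ and $d_{i+1}$ at $-M$, where $M>4\Lambda/\lambda$.

Call $a_i$ *open* if $x_{a_id_i}>0$. A closed agent gets zero. An open agent gets at least $\lambda/2$ if her successor is closed, and at most $\Lambda-\lambda M/4<0$ otherwise. In equilibrium each agent would be open exactly when her successor is closed, which is impossible for three agents.

### 4.5. The optimal thresholds

The *threshold* of a class of games is the infimum of the numbers $c$ such that every game in the class has a $c$-equilibrium.

**Theorem 4.5.** *Consider the unpenalized measure $V$, with nonnegative preferences and lost votes worth zero.*

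*(I) For arbitrary nonempty compact convex strategy sets, the threshold is $2$.*

*(II) For each $g\ge2$, the threshold of $\mathcal C_g$ is $g/(g-1)$. This remains true if every agent must be free or passive.*

*(III) For $g\ge36$, it remains $g/(g-1)$ if every agent must be free.*

*(IV) For unrestricted games, the threshold lies in $[8/7,3/2]$.*

*(V) Among measures that may depend on the strategy sets, the infimum of the discarded fractions that guarantee exact equilibria is $1/2$ in general, and $1/g$ in $\mathcal C_g$.*

*Proof.* Theorems 4.1 and 4.2 give (I)–(III). Theorem 4.3 gives (IV), and Theorem 4.4 gives (V). ∎

## 5. Conclusions

For compact convex strategy sets, the existence theorem of [1] cannot be obtained from any uniformly small change of the voting measure. With nonnegative preferences, keeping $V$ costs a factor of two in stability in the worst case. Insisting on exact equilibria costs one half of some flow of voting weight. If everyone can vote, excluding cycles shorter than $g$ lowers these costs to exactly $g/(g-1)$ and $1/g$.

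We have not determined the threshold for unrestricted games, or for games in $\mathcal C_g$ with only free agents when $g<36$. We also leave open whether the thresholds are attained. Finally, the preferences in Theorem 4.1 span an exponential range, so that example does not settle the corresponding question for additive approximation.

## Appendix

*Proof of Lemma 3.3.* Put $\kappa=1-\rho<1/36$, $\zeta=2^{1-k}$ and $\eta=\rho^g\zeta/2$. The agents are $e_j,d_j,f_j$ for $1\le j\le k$, together with $t=e_{k+1}$ and $r_1,\dots,r_g$. All are free and can vote. The entry is $s=e_1$, and the other arcs are
$$e_j\to e_{j+1},\qquad e_j\to d_j\to f_j\to r_g,\qquad r_g\to\dots\to r_1\to a.$$
The nonzero preferences are as follows.

- Each $r_l$ values $t$ at $1$.
- Each $f_j$ values $t$ at $1$ and herself at $\eta$.
- Each $d_j$ values $f_j$ at $2$ and herself at $1$.
- Each $e_j$ with $j\le k$ values $d_j$ at $2$. She values $t$, and all $e_l,d_l,f_l$ with $j<l\le k$, at $1$.

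The structural requirements are clear. Since $f_j$ can secure $\eta$ by voting,
$$V_{at}=0\quad\Longrightarrow\quad V_{f_jf_j}\ge\rho\ \text{ for all }j.\tag{A.1}$$

*(R3).* If this failed, then $V_{at}=0$, and by (A.1) every $f_j$ would keep a positive fraction. But every path from $s$ to $a$ passes through some $f_j$, a contradiction.

*(R1).* Suppose $V_{at}>\zeta$. Applying Lemma 3.1(ii) along $r_1,\dots,r_g$ gives
$$U^*_{f_j}\ge V_{r_gt}\ge\rho^g\zeta=2\eta.$$
Lemma 3.1(iii) then gives $V_{f_jf_j}\le2\kappa$. Since $V_{d_jd_j}+2V_{d_jf_j}=U_{d_j}\ge\rho$, Lemma 3.1(i) gives $V_{d_jd_j}\ge1-5\kappa$. Next,
$$1+V_{e_jd_j}\ge U_{e_j}\ge2\rho V_{d_jd_j}\ge2-12\kappa,$$
so $V_{e_jd_j}\ge2/3$.

For $j<k$, let $q_j$ be the probability that a particle started at $e_j$ visits $e_{j+1}$. It can reach $d_{j+1}$ and $t$ only through $e_{j+1}$. Hence $\frac13\ge V_{e_jd_{j+1}}\ge\frac23q_j$, and
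$$V_{e_jt}=q_jV_{e_{j+1}t}\le\tfrac12V_{e_{j+1}t}.$$
Thus $V_{at}\le V_{e_1t}\le2^{1-k}=\zeta$, a contradiction.

*(R2).* Let $x_{as}=0$. Then no particle returns to $e_j$, $d_j$ or $f_j$ after leaving it. By (A.1), $x_{f_jf_j}\ge\rho$, so $U^*_{d_j}\ge2\rho$. Lemma 3.1(iii) gives
$$V_{d_jd_j}\le\frac{2\rho\kappa}{2\rho-1}\le3\kappa,$$
and therefore $h_{e_j}(d_j)\le6\kappa$.

A particle started at $e_{j+1}$ earns $1$ for $e_j$ unless it reaches some $f_l$ and is forwarded. Hence $v:=h_{e_j}(e_{j+1})\ge\rho$. With $p_j=x_{e_je_{j+1}}$ we obtain $p_jv+6\kappa\ge U_{e_j}\ge\rho v$. So
$$p_j\ge\rho-\frac{6\kappa}{\rho}\ge\frac{35}{36}-\frac6{35}>\frac34.$$
The direct run from $s$ to $t$ has probability at least $(3/4)^k$. ∎

*End of the proof of Theorem 4.2.* We remove the delegations that cannot affect where a vote is consumed.

Suppose an agent has no path to anyone who can vote. Her utility is always zero, and every particle that reaches her is lost. Replace each such agent by one who keeps everything and whom everyone values at zero. This changes no utility, and membership in $\mathcal E$ will ignore these agents' weightings. So we may assume that every agent has a path to an agent who can vote.

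Call an arc $i\to j$ *idle* if every path from $j$ to an agent who can vote contains $i$. No arc of a simple path to such an agent is idle. For $z\in X_i$, obtain $\phi_i(z)$ by erasing the coordinates of idle arcs and renormalizing, provided some weight remains.

The image $Y_i$ of $\phi_i$ is nonempty. It is convex, being the intersection of a convex cone with the simplex. Let $X_i'$ be its closure, and choose $u_i$ in its relative interior. Then $u_i$ is positive on every coordinate of $\mathcal N_i$ that was not erased. Hence the game with strategy sets $X_i'$ satisfies (A). Let $\mathcal E'$ be the set constructed for it, and put $\mathcal E=\phi^{-1}(\mathcal E')$, where $\phi=(\phi_1,\dots,\phi_n)$.

We claim that
$$V(x)=V(\phi(x))\quad\text{whenever each }\phi_i(x_i)\text{ has the same support as }u_i.\tag{A.2}$$
Under both profiles every particle is consumed almost surely. If $i\to j$ is idle, a particle started at $j$ therefore visits $i$ almost surely, so $V_{j\cdot}(x)=V_{i\cdot}(x)$. The idle terms then cancel from the system
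$$V_{i\cdot}=x_{ii}\delta_i+\sum_{j\ne i}x_{ij}V_{j\cdot}\qquad(i\in N).$$
After renormalizing, what remains is the system for $\phi(x)$, whose solution is unique. This proves (A.2), which applies in particular on $\mathcal E$.

Let $x'\in\mathcal E'$ satisfy (4.3) in the new game. Each $x_i'$ is a convex combination of a point of the closure of $Y_i$ and the relative interior point $u_i$, with positive weight on $u_i$. Such a point belongs to $Y_i$ [10, Theorem 6.1]. So $x'=\phi(x)$ for some $x\in\mathcal E$, and (A.2) transfers the second inequality of (4.3) to $x$.

For the first inequality, take $z\in X_i$ and put $z^\sigma=(1-\sigma)z+\sigma x_i$ with $0<\sigma<1$. Then (A.2) applies to $(z^\sigma,x_{-i})$, so
$$(1-\beta)U_i(z^\sigma,x_{-i})=(1-\beta)U_i(\phi_i(z^\sigma),x'_{-i})\le U_i(x')=U_i(x).$$
By (3.1), $U_i(z,x_{-i})$ is either zero or the limit of $U_i(z^\sigma,x_{-i})$ as $\sigma\to0$. Hence $(1-\beta)U_i^*(x)\le U_i(x)$. ∎
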